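\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\fA}{\mathfrak A}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\phi}{\varphi}

\title{On the number of inputs needed for exact controllability\\ of linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First order port-Hamiltonian systems on an interval, with $n$ components, no internal damping and a $C^1$ diagonalization, are exactly controllable if they are well-posed and have $n$ boundary inputs. We determine how far the number of inputs can be lowered when the boundary conditions may be chosen freely. Let $p$ be the larger of the numbers of positive and of negative characteristic speeds. With suitable boundary conditions $p$ inputs suffice. For $p\ge2$ we construct a smooth energy density for which no well-posed boundary condition with fewer than $p$ inputs gives exact controllability. For lossless boundary conditions with $1\le m<p$ inputs the worst-case loss of derivatives is exactly $1/(2m)$: for every system almost every such condition loses at most this amount, and for a second smooth density every such condition loses at least this amount.
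\end{abstract}

\section{Introduction}

This article deals with port-Hamiltonian systems with $m$ boundary inputs,
\begin{align}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_1\frac{\partial}{\partial\zeta}+P_0\Big)(\cH(\zeta)x(\zeta,t)),\qquad \zeta\in[0,1],\ t\ge0,\nonumber\\
\widetilde Bu(t)&=\widetilde W_B\begin{bmatrix}(\cH x)(1,t)\\(\cH x)(0,t)\end{bmatrix}.\label{pde}
\end{align}
Our \emph{standing assumptions} are those of Jacob and Kaiser \cite{JK}. The $n\times n$ matrices $P_1$ and $P_0$ satisfy $P_1=P_1^*$, $\det P_1\ne0$ and $P_0=-P_0^*$. The density $\cH$ is Hermitian and uniformly positive, and $P_1\cH=S^{-1}\Delta S$ with $\Delta$ diagonal and $S$, $S^{-1}$, $\Delta$ of class $C^1$. Further, $\widetilde W_B\in\C^{n\times2n}$ has rank $n$. The matrix $\widetilde B\in\C^{n\times m}$ is arbitrary. By $p\ge q$ we denote the numbers of eigenvalues of $P_1$ of the two signs.

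The main theorem of \cite{JK} treats full boundary control, that is $\widetilde B=I$, and states that well-posedness then implies exact controllability. An analogue for second order systems, again with full control, is given in \cite{EJZ}. It is remarked in \cite{JK} that the conclusion can fail with fewer inputs. Such a failure may, however, be caused by a poor choice of boundary conditions. For instance, $n$ transport equations need $n$ inputs if they are left uncoupled, but only one if they are connected in series. We therefore ask how many inputs are needed if $\widetilde W_B$ and $\widetilde B$ may be adapted to the equation.

It goes back to Russell \cite{Ru} that $p$ inputs at one end suffice if the reflection at the other end has full rank, see \cite{HO} for later work. For diagonal systems with a given boundary matrix, and for the associated difference equations, controllability criteria are obtained in \cite{CMS,CFMS}. With few inputs one often reaches only states of some additional smoothness. For networks of strings and for point actuators this is governed by Diophantine properties of the lengths \cite{DZ,AS}. We are not aware of an earlier lower bound that holds for all boundary conditions in \eqref{pde} at once.

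We prove two such bounds. Theorem \ref{main} gives, for every $P_1$ with $p\ge2$, a smooth density for which no well-posed system with $m<p$ is exactly controllable. Thus the best possible replacement for $n$ in the theorem of \cite{JK} is $p$, and for definite $P_1$ there are equations for which no input can be saved. Theorem \ref{loss} concerns lossless boundary conditions with $1\le m<p$. It shows that the best choice of these loses, in the worst case, exactly $1/(2m)$ derivatives.

Both constructions start from the universal interferometer of optics \cite{Re}. It works on the imaginary axis, whereas general boundary conditions require the same effect on every vertical line. We achieve this by a nested sequence of corrections. The matching upper bound for the loss combines the moment method for vector exponentials \cite{AI} with the repulsion of the eigenvalues of random unitary matrices.

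\section{Reminder on boundary control of port-Hamiltonian systems}

After a constant change of variables, and the reflection $\zeta\mapsto1-\zeta$ if necessary, we may assume that
\[P_1=\diag(-I_p,I_q).\]
We split $c\in\C^n$ accordingly as $c=(c_+,c_-)$. The state space is $X=L^2((0,1);\C^n)$ with $\langle x,y\rangle=\int_0^1y^*\cH x\,d\zeta$. For $x\in H^1((0,1);\C^n)$ we put $\fA x=P_1(\cH x)'+P_0\cH x$ and
\[
x_\rin=\begin{bmatrix}(\cH x)_+(0)\\(\cH x)_-(1)\end{bmatrix},\qquad
x_\rout=\begin{bmatrix}(\cH x)_+(1)\\(\cH x)_-(0)\end{bmatrix}.
\]
Integration by parts gives
\begin{equation}\label{green}
\langle\fA x,y\rangle+\langle x,\fA y\rangle=\langle x_\rin,y_\rin\rangle-\langle x_\rout,y_\rout\rangle.
\end{equation}
For $K\in\C^{n\times n}$ and $B\in\C^{n\times m}$ let $\Sigma(K,B)$ be the system
\[\dot x=\fA x,\qquad x_\rin=Kx_\rout+Bu,\]
and let $A_K$ be the restriction of $\fA$ to the functions with $x_\rin=Kx_\rout$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

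\begin{theorem}[{\cite[Theorem 13.2.2]{JZ}}]\label{wp}
The system \eqref{pde} is well-posed if and only if $\fA$, restricted by the homogeneous boundary condition, generates a strongly continuous semigroup. If $\Sigma(K,B)$ is well-posed, then for every $\tau>0$ its solutions with $x(0)=0$ satisfy
\[\|x(\tau)\|+\|x_\rout\|_{L^2(0,\tau)}\le C_\tau\|u\|_{L^2(0,\tau)}.\]
\end{theorem}

\begin{definition}
For a well-posed system, $\mathcal R_\tau$ is the set of states $x(\tau)$ reached from $x(0)=0$ with $u\in L^2((0,\tau);\C^m)$. The system is \emph{exactly controllable} if $\mathcal R_\tau=X$ for some $\tau$. It is \emph{lossless} if its generator is skew-adjoint.
\end{definition}

By \eqref{green}, the lossless systems are the systems $\Sigma(K,B)$ with $K\in U(n)$. In this case $A_K$ has compact resolvent, and for $\gamma\ge0$ we write $X_\gamma$ for the domain of $|A_K|^\gamma$ with the graph norm. As $H_0^1\subset X_1\subset H^1$, interpolation shows that $X_\gamma$ is the Sobolev space $H^\gamma$ for $\gamma<1/2$. We put $X_0=X$ for every $K$.

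\begin{lemma}\label{point}
There are $C,T>0$ such that $\fA y=sy$ implies $|y(\zeta)|\le Ce^{T|\mathrm{Re}\,s|}|y(\xi)|$ for all $\zeta,\xi\in[0,1]$.
\end{lemma}

\begin{proof}
The function $f=\cH y$ solves $f'=P_1^{-1}(s\cH^{-1}-P_0)f$. Since $\cH^{-1}P_1^{-1}\cH^{-1}$ is Hermitian, $\mathrm{Im}\,s$ does not appear in $(f^*\cH^{-1}f)'$. This derivative is thus bounded in modulus by $C(1+|\mathrm{Re}\,s|)f^*\cH^{-1}f$, and Gronwall's lemma applies.
\end{proof}

If $\fA y=sy$ and $x$ is a classical solution of $\Sigma(K,B)$, then \eqref{green} yields
\begin{equation}\label{pair}
\frac d{dt}\langle x,y\rangle=-\bar s\langle x,y\rangle+\langle x_\rout,K^*y_\rin-y_\rout\rangle+\langle u,B^*y_\rin\rangle.
\end{equation}
For a well-posed system the integrated form extends to mild solutions by density. It leads to a test of Hautus type.

\begin{lemma}\label{test}
Let $\Sigma(K,B)$ be well-posed. Let $\gamma=0$, or let $K$ be unitary and $0\le\gamma\le1$. Suppose $X_\gamma\subset\mathcal R_\tau$ and fix $\sigma\in\R$. Then there is $C$ such that
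\[|y_\rin|\le C(1+|\omega|)^\gamma\,|K^*y_\rin-y_\rout|\]
whenever $\omega\in\R$, $\fA y=(\sigma+i\omega)y$ and $B^*y_\rin=0$.
\end{lemma}

\begin{proof}
Fix a nonzero function $0\le\chi\in C_c^\infty(0,1)$. Then $\|A_K(\chi y)\|\le C(1+|\omega|)\|y\|$, and so $\|\chi y\|_{X_\gamma}\le C(1+|\omega|)^\gamma\|y\|$. By the closed graph theorem, $\chi y$ is reached at time $\tau$ with an input obeying the same bound. Now \eqref{pair} and Theorem \ref{wp} give
\[\langle\chi y,y\rangle\le C(1+|\omega|)^\gamma\|y\|\,|K^*y_\rin-y_\rout|.\]
By Lemma \ref{point}, $\langle\chi y,y\rangle\ge\kappa\|y\|^2$ and $|y_\rin|\le C\|y\|$.
\end{proof}

\section{The number of inputs for port-Hamiltonian systems}

We begin with the upper bound, which is essentially Russell's \cite{Ru}, and give its short proof in the present setting.

\begin{proposition}\label{upper}
For all $P_1$, $P_0$, $\cH$ satisfying the standing assumptions there is a lossless, exactly controllable system $\Sigma(K,B)$ with $p$ inputs.
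\end{proposition}

\begin{proof}
Let $K$ be a permutation matrix that feeds $q$ entries of $(\cH x)_+(1)$ into $(\cH x)_-(1)$, and the other $p-q$ entries together with $(\cH x)_-(0)$ into $(\cH x)_+(0)$. Let $Bu=(u,0)$. Classical solutions of $\dot y=A_Ky$ have constant norm and satisfy $|(\cH y)(0,t)|^2\le2|B^*y_\rin(t)|^2$. The sidewise energy estimate \cite[Lemma 9.1.2]{JZ} states that $\|y(\tau)\|^2\le C\int_0^\tau|(\cH y)(0,t)|^2dt$ for some $\tau$. By \eqref{green}, $y(\tau)\mapsto B^*y_\rin(\cdot)$ is the adjoint of $u\mapsto x(\tau)$. It is bounded below, so $\mathcal R_\tau=X$.
\end{proof}

Our first main result says that this number is optimal.

\begin{theorem}\label{main}
Let $p\ge2$, $0\le q\le p$ and $P_0=0$. Every $C^\infty$ neighbourhood of $I$ contains a density $\cH$, satisfying the standing assumptions with $S$ and $\Delta$ of class $C^\infty$, such that no well-posed system \eqref{pde} with $m<p$ inputs is exactly controllable.
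\end{theorem}

The densities that we construct have the form
\begin{equation}\label{form}
\cH^{-1}=\diag(I_p+G,\,I_q),
\end{equation}
where $G$ is small, Hermitian, supported in $[\frac14,\frac34]$, smooth, and diagonalized by a smooth unitary matrix function. Let $\Psi(s)$ be the value at $\zeta=1$ of the solution of $Y'=-sGY$, $Y(0)=I$. For $P_0=0$ the equation $\fA y=sy$ has exactly one solution with given $y_\rin$, and
\begin{equation}\label{theta}
y_\rout=e^{-s}\diag(\Psi(s),I_q)\,y_\rin.
\end{equation}

The proof rests on two lemmas. We use the matrices
\[
Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
R(\psi)=\begin{bmatrix}\cos\psi&-\sin\psi\\\sin\psi&\cos\psi\end{bmatrix},\quad
Z_\varepsilon=R(\tfrac\varepsilon2)ZR(-\tfrac\varepsilon2)=\begin{bmatrix}\cos\varepsilon&\sin\varepsilon\\\sin\varepsilon&-\cos\varepsilon\end{bmatrix},
\]
and denote by $\mathcal V_\varepsilon$ the set of all products $e^{-i\phi_1Z}e^{-i\phi_2Z_\varepsilon}e^{-i\phi_3Z}$ with real $\phi_j$.

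\begin{lemma}\label{close}
\emph{(a)} For $0<\varepsilon\le\pi/2$, the set $\mathcal V_\varepsilon$ contains every matrix in $SU(2)$ whose off-diagonal entries have modulus at most $\sin\varepsilon$.

\emph{(b)} Let $0<\varepsilon<\pi/4$, $t>0$ and $t\cos2\varepsilon\le t'\le t$. For all $\sigma,\phi\in\R$ there are $V_1,\dots,V_4\in\mathcal V_\varepsilon$ with
\begin{equation}\label{word}
e^{-\sigma tZ}\,V_1\,e^{\sigma t'Z}\,V_2\,e^{-\sigma tZ}\,V_3\,e^{\sigma t'Z}\,V_4=e^{-i\phi Z}.
\end{equation}
\end{lemma}

\begin{proof}
(a) The off-diagonal entries of $e^{-i\phi_2Z_\varepsilon}$ have modulus $|\sin\phi_2|\sin\varepsilon$. The outer factors multiply the two entries of the first row by the independent phases $e^{-i(\phi_1\pm\phi_3)}$.

(b) The case $\sigma=0$ is clear. Otherwise put $a=\sigma t$ and $b=\sigma t'$. Since $\tanh$ is odd and concave on $[0,\infty)$, we have $t'/t\le\tanh b/\tanh a\le1$. Hence $\cos2\psi=\tanh b/\tanh a$ for some $\psi\in[0,\varepsilon]$. Let $N=e^{-aZ}R(\psi)e^{bZ}R(\psi)Z$. From $ZR(\psi)=R(-\psi)Z$ we get $R(\psi)e^{bZ}R(\psi)=\cosh b\,R(2\psi)+\sinh b\,Z$, and therefore
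\[\operatorname{tr}N=2\cosh a\sinh b-2\sinh a\cosh b\cos2\psi=0.\]
As $\det N=-1$, it follows that
\[I=N^2=e^{-aZ}R(\psi)e^{bZ}R(\psi)e^{-aZ}R(-\psi)e^{bZ}R(-\psi).\]
By (a) we may take $V_1=V_2=R(\psi)$, $V_3=R(-\psi)$ and $V_4=R(-\psi)e^{-i\phi Z}$.
\end{proof}

The point of (b) is that one small angle $\varepsilon$ serves for all $\sigma$. We regard $Z$, $Z_\varepsilon$ as $p\times p$ matrices by adding a zero block, and $R(\psi)$ by adding an identity block. Two elementary facts will be used here and in Section \ref{sec:loss}.

\begin{itemize}
\item[(F1)] For $p\ge2$ there are $E_1,\dots,E_d$, each unitarily equivalent to $Z$, such that $\theta\mapsto e^{-i\theta_dE_d}\cdots e^{-i\theta_1E_1}$ maps $\R^d$ onto $SU(p)$. Indeed, Givens elimination writes every element of $SU(p)$ as a product of $SU(2)$ blocks in a fixed sequence of coordinate planes, cf.\ \cite{Re}, and $\mathcal V_{\pi/2}=SU(2)$.
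\item[(F2)] For an integer $M\ge2$, the points $(\nu/M,\nu/M^2,\dots,\nu/M^d)$ with $\nu=0,\dots,M^d-1$ are $1/M$-dense in $(\R/\mathbb Z)^d$ for the maximum norm. Indeed, if $\nu=\sum_la_lM^{l-1}$ in base $M$, then the fractional part of $\nu/M^l$ lies in $[a_l/M,(a_l+1)/M)$.
\end{itemize}

\begin{lemma}\label{universal}
Let $p\ge2$. There are smooth functions $V:[0,1]\to U(p)$ and $g:[0,1]\to\R$, with $g$ supported in $[\frac14,\frac34]$, such that $G=gV^*ZV$ has the following property: for every $\sigma\in\R$ the closure of $\{\Psi(\sigma+2\pi iN):N\in\mathbb Z\}$ contains $SU(p)$. Moreover, $G$ can be taken arbitrarily small in $C^\infty$.
\end{lemma}

\begin{proof}
A \emph{scheme} consists of smooth functions $V$, $g$ and finitely many disjoint closed intervals $J\subset(\frac14,\frac34)$ of positive length, on each of which $V$ is constant. We write $E_J$ for the value of $V^*ZV$ on $J$. Each interval is either a \emph{delay} or a \emph{slot}. The function $g$ vanishes outside the delays, and $t_J=\int_Jg$ is rational for every delay.

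Given a real angle $\phi_J$ for each slot, let $\Pi(s,\phi)$ be the product of the factors $e^{-st_JE_J}$ for the delays and $e^{-i\phi_JE_J}$ for the slots, with later intervals further to the left. Thus $\Psi(s)=\Pi(s,0)$. We call a scheme \emph{universal} if the range of $\Pi(\sigma,\cdot)$ contains $SU(p)$ for every $\sigma\in\R$. By (F1) and the connectedness of $U(p)$, there is a universal scheme with $g=0$ and without delays.

\emph{Refinement.} Take a universal scheme with slots $J_1,\dots,J_d$, and let $D\in\mathbb N$ be a common denominator of its numbers $t_J$. Replace each $J_l$ by $16$ disjoint intervals in its interior, arranged as the factors on the left of \eqref{word}: four delays, and three slots for each $V_j$. Fix a smooth cut-off $\chi$ that equals $1$ on the middle slot of each triple, vanishes on the other new intervals, and is supported in the interiors of the $J_l$. For a small $\varepsilon>0$ replace $V$ by $R(-\varepsilon\chi/2)V$. For a large square number $M$ put
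\[t=M^{-1/2},\qquad t_l'=t-\frac1{2DM^l}.\]
Add to $g$ multiples of fixed bump functions so that the four new delays in $J_l$ have the integrals $t,-t'_l,t,-t'_l$, in the order of \eqref{word}.

For large $M$ we have $t_l'\ge t\cos2\varepsilon$. By Lemma \ref{close}(b), the new intervals in $J_l$ can then produce any factor $e^{-i\phi E_{J_l}}$ at any real $s=\sigma$. So the new scheme is universal.

If all new angles are zero, the intervals in $J_l$ contribute $\exp(-sE_{J_l}/(DM^l))$. Hence $\Psi_{\rm new}\to\Psi_{\rm old}$ locally uniformly as $M\to\infty$. The factors of the old delays have period $2\pi iD$ in $s$. Therefore, uniformly for bounded $\sigma$ and all $\nu\in\mathbb Z$,
\begin{equation}\label{sample}
\Psi_{\rm new}(\sigma+2\pi iD\nu)=\Pi_{\rm old}\Big(\sigma,\frac{2\pi\nu}M,\dots,\frac{2\pi\nu}{M^d}\Big)+O(1/M).
\end{equation}

\emph{Passage to the limit.} We refine successively in steps $k=k_0,k_0+1,\dots$ and define radii $0=r_{k_0-1}\le r_{k_0}\le\cdots$. In step $k$ we choose first $\varepsilon$, then $M$ and then $r_k$ such that:
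\begin{itemize}
\item[(i)] $V$ and $g$ change by at most $2^{-k}$ in $C^k$;
\item[(ii)] $\Psi$ changes by at most $2^{-k}$ on the disc $|s|\le r_{k-1}$;
\item[(iii)] for all $|\sigma|\le k$ and $U\in SU(p)$ there is $s\in\sigma+2\pi i\mathbb Z$ with $|s|\le r_k$ and $\|\Psi_{\rm new}(s)-U\|\le2^{-k}$.
\end{itemize}
Property (iii) follows from \eqref{sample}, (F2) and the universality of the old scheme, since $\Pi_{\rm old}(\sigma,\cdot)$ is Lipschitz uniformly for $|\sigma|\le k$. By (i), $V$ and $g$ converge in $C^\infty$, and so $\Psi$ converges locally uniformly. By (ii), the limit satisfies (iii) for every $k\ge k_0$ with $2^{1-k}$ in place of $2^{-k}$. It remains to note that $G\to0$ in $C^\infty$ as $k_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Define $\cH$ by \eqref{form} with $G$ from Lemma \ref{universal}, and consider a well-posed system \eqref{pde} with $m<p$. Its boundary condition has the form $W_1x_\rin+W_2x_\rout=\widetilde Bu$. Suppose $W_1c=0$ with $c\ne0$, and take a smooth $f$ that vanishes exactly on $(-\infty,0]$. Then $x_+=f(t-\zeta)c_+$, $x_-=f(t-1+\zeta)c_-$ is a nonzero classical solution on $0\le t\le\frac14$ with zero initial state and zero input. This contradicts well-posedness. Hence $W_1$ is invertible, and the system is some $\Sigma(K,B)$.

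Consider the equations
\begin{equation}\label{lin}
B^*c=0,\qquad (K^*c)_-=\rho\,c_-.
\end{equation}
These are $m+q<n$ linear equations for $c\in\C^n$ with coefficients in $\C[\rho]$. They have a polynomial solution $c(\rho)$ with coprime entries, so that $c(\rho)\neq0$ for all $\rho$. The continuous function
\[\rho\mapsto|(K^*c(\rho))_+|-\rho\,|c(\rho)_+|\]
is nonnegative at $\rho=0$. It is negative for $\rho>\|K\|$, by \eqref{lin} and $|K^*c|<\rho|c|$. Fix a zero $\rho\ge0$ and put $c=c(\rho)$.

Assume first that $\rho=e^{-\sigma}>0$. As $SU(p)$ acts transitively on spheres, $K^*c=\rho\diag(U,I)c$ for some $U\in SU(p)$. Choose $s_j\in\sigma+2\pi i\mathbb Z$ with $\Psi(s_j)\to U$. By \eqref{theta}, the solutions of $\fA y=s_jy$ with $y_\rin=c$ satisfy $y_\rout\to K^*c$. Lemma \ref{test} with $\gamma=0$ excludes exact controllability.

If $\rho=0$, then $K^*c=0$ and $B^*c=0$, so $c^*x_\rin(t)=0$ along every solution. Near both ends the equation is transport with unit speed. Thus every reachable state satisfies $c_+^*x_+(\zeta)+c_-^*x_-(1-\zeta)=0$ for almost all $\zeta\in(0,\frac14)$, and again $\mathcal R_\tau\ne X$.
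\end{proof}

\section{Loss of derivatives for lossless port-Hamiltonian systems}\label{sec:loss}

We now determine how much smoothness of the target makes up for the missing inputs. ``Almost every'' refers to Haar measure on $U(n)$ and Lebesgue measure on $\C^{n\times m}$.

\begin{theorem}\label{loss}
\emph{(a)} Let $P_1$, $P_0$, $\cH$ satisfy the standing assumptions. There is $\tau>0$ such that for every $m\ge1$ and almost every $(K,B)\in U(n)\times\C^{n\times m}$,
\[X_\gamma\subset\mathcal R_\tau\qquad\text{for all }\gamma>\frac1{2m}.\]

\emph{(b)} Let $p\ge2$, $0\le q\le p$ and $P_0=0$. Every $C^\infty$ neighbourhood of $I$ contains a density of the form \eqref{form} such that for every lossless system with $1\le m<p$ inputs,
\[X_\gamma\not\subset\mathcal R_\tau\qquad\text{for all }0\le\gamma<\frac1{2m}\text{ and all }\tau>0.\]
\end{theorem}

We use the following form of Rellich's theorem \cite[Chapter II]{Ka}. The eigenvalues of a real-analytic family $U(\lambda)$ of unitary matrices can be labelled as analytic functions $z_l(\lambda)$ with analytic unit eigenvectors $w_l(\lambda)$, and then
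\begin{equation}\label{rellich}
i\bar z_lz_l'=\langle iU^*U'w_l,w_l\rangle.
\end{equation}

Each part of the theorem needs one lemma. For part (a), let $y$ solve $\fA y=i\lambda y$ with $(\cH y)(0)=v$, and write $y_\rin=M_\rin(\lambda)v$ and $y_\rout=M_\rout(\lambda)v$. For $K\in U(n)$ we put
\[F(\lambda)=\det\big(M_\rin(\lambda)-KM_\rout(\lambda)\big).\]
This function is entire. Its zeros are the numbers $\lambda$ for which $i\lambda$ is an eigenvalue of $A_K$, and so they are real.

\begin{lemma}\label{spec}
There are constants $C,\kappa>0$ and $\eta\in(0,1]$, independent of $K\in U(n)$, with the following properties.
\begin{itemize}
\item[(a)] $|F(\lambda)|\le Ce^{nT|\mathrm{Im}\,\lambda|}$ on $\C$, and $|F(\lambda)|\ge\kappa$ for $\mathrm{Im}\,\lambda=-1$.
\item[(b)] Let $y_j$ be orthonormal, $A_Ky_j=i\lambda_jy_j$, with all $\lambda_j$ in an interval of length $2\eta$. Then there are at most $n$ of them, and $c_j=(y_j)_\rin$ satisfy $|\sum a_jc_j|\ge\kappa|a|$ for all coefficient vectors $a$.
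\item[(c)] For every $\nu\in\mathbb Z$,
\[\int_{U(n)}\ \sum_{\lambda\in[\nu,\nu+1),\ F(\lambda)=0}|F'(\lambda)|^{-2}\,dK\le C.\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The upper bound follows from Lemma \ref{point}. For $\mathrm{Im}\,\lambda=-1$, that lemma and \eqref{green} give $|y_\rin|^2-|y_\rout|^2=2\|y\|^2\ge\kappa|v|^2$ and $|y_\rin|+|y_\rout|\le C|v|$. Thus $|y_\rin-Ky_\rout|\ge\kappa|v|$.

(b) For real $\lambda$ we have $|y_\rin|=|y_\rout|$ and $|y_\rin|^2+|y_\rout|^2\ge|v|^2$. Hence $M_\rin^{-1}$ is bounded on $\R$. Let $L(\lambda):\C^n\to X$ be the map $y_\rin\mapsto y$. By Lemma \ref{point} and Cauchy's estimate,
\begin{equation}\label{L}
\kappa|c|\le\|L(\lambda)c\|\le C|c|,\qquad\|L'(\lambda)\|\le C\qquad(\lambda\in\R).
\end{equation}
For at most $n+1$ of the vectors $y_j=L(\lambda_j)c_j$, comparison with $L$ at the midpoint of the interval gives $|a|=\|\sum a_jy_j\|\le C|\sum a_jc_j|+C\eta|a|$. For small $\eta$ this is the asserted inequality, and it excludes $n+1$ vectors.

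(c) The matrix $U(\lambda)=KM_\rout(\lambda)M_\rin(\lambda)^{-1}$ is unitary for real $\lambda$. By \eqref{green},
\[i(\lambda-\mu)\langle L(\lambda)c,L(\mu)c\rangle=|c|^2-\langle U(\lambda)c,U(\mu)c\rangle.\]
Differentiation gives the time-delay identity $iU^*U'=L^*L$, cf.\ \cite[Lemma 6.2]{KW}. By \eqref{rellich} and \eqref{L}, the eigenvalues $z_l$ move on the unit circle with speeds between $\kappa$ and $C$. Since $F=\det M_\rin\prod_l(1-z_l)$, at a point with $z_l(\lambda)=1$ we have $|F'(\lambda)|\ge\kappa\prod_{k\ne l}|z_l-z_k|$. Define
\[f_\delta(U)=\sum_{l:\,|\arg z_l|<\delta}\ \prod_{k\ne l}|z_l-z_k|^{-2}\in[0,\infty].\]
Around a zero of $F$, the condition $|\arg z_l|<\delta$ holds on an interval of length at least $\kappa\delta$. Hence the sum in (c) is at most
\[C\liminf_{\delta\to0}\frac1\delta\int_{\nu-1}^{\nu+2}f_\delta(U(\lambda))\,d\lambda.\]
For fixed $\lambda$, the matrix $U(\lambda)$ is Haar distributed along with $K$. By Weyl's formula \cite[Theorem 3.1]{Me}, its eigenvalues have a joint density proportional to $\prod_{k<l}|z_k-z_l|^2$. This density cancels the denominators in $f_\delta$, so $\int f_\delta(U(\lambda))\,dK\le C\delta$. Fatou's lemma gives (c).
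\end{proof}

For part (b) we need frequency vectors whose multiples approach all submanifolds of $\T^d=(\R/2\pi\mathbb Z)^d$ quickly.

\begin{lemma}\label{baire}
There is a dense set of $t\in\R^d$ with the following property. Let $1\le k<d$ and $0<\gamma<1/k$, and let $\mathcal N\subset\T^d$ be a set whose projection onto some $d-k$ coordinates has an interior point. Then $\operatorname{dist}(2\pi Nt,\mathcal N)<N^{-\gamma}$ for infinitely many $N\in\mathbb N$.
\end{lemma}

\begin{proof}
Fix $k$, a splitting $t=(t',t'')\in\R^k\times\R^{d-k}$ of the coordinates, a set $O$ from a countable base of $\T^{d-k}$, a rational $\gamma\in(0,1/k)$, and $\ell\in\mathbb N$. Let $\mathcal U$ consist of those $t$ for which there is $\xi\in O$ such that the open balls with centre $2\pi Nt$ and radius $N^{-\gamma}$, $N\ge\ell$, cover $\T^k\times\{\xi\}$. By compactness, $\mathcal U$ is open.

Any nonempty open subset of $\R^d$ contains a rational vector $r$ such that $\xi:=2\pi N_0r''\in O$ for some large $N_0\ge\ell$. Let $D$ be a common denominator of $r$, and put
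\[t'=r'+D^{-1}(M^{-1},\dots,M^{-k}),\qquad t''=r''.\]
By (F2), the points $2\pi Nt$ with $N=N_0+D\nu$, $0\le\nu<M^k$, are $2\pi/M$-dense in $\T^k\times\{\xi\}$. For large $M$ we have $2\pi/M<(N_0+DM^k)^{-\gamma}$, so $t\in\mathcal U$. Also $t\to r$ as $M\to\infty$. Thus $\mathcal U$ is dense. By Baire's theorem the countably many sets $\mathcal U$ have a dense intersection. Its elements have the stated property, because $\mathcal N$ meets $\T^k\times\{\xi\}$ for every $\xi$ in a suitable $O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loss}(a)]
Let $K$ be Haar distributed, and let the entries of $B$ be standard complex Gaussian variables, independent of each other and of $K$. By Lemma \ref{spec}(c), almost surely all zeros $\lambda_j$ of $F$ are simple, and hence so are the eigenvalues $i\lambda_j$ of $A_K$. Let $(y_j)$ be an orthonormal basis of eigenvectors, and put $c_j=(y_j)_\rin$ and $b_j=B^*c_j\in\C^m$. By \eqref{pair},
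\begin{equation}\label{moment}
\langle x(\tau),y_j\rangle=\int_0^\tau e^{i\lambda_j(\tau-t)}\,b_j^*u(t)\,dt.
\end{equation}

\emph{Step 1: nearby eigenvalues.} Let $\mathcal J_j=\{k\ne j:|\lambda_k-\lambda_j|\le\eta\}$. This set has at most $n-1$ elements. Starting from $Q=I_m$, for each $k\in\mathcal J_j$ in turn multiply $Q(\lambda)$ on the right by $I-P+(\lambda-\lambda_k)P$, where $P$ is the orthogonal projection onto a line containing $Q(\lambda_k)^*b_k$ (a fixed line if this vector is zero). The resulting matrix polynomial $Q_j$ depends on $B$ only through $(b_k)_{k\in\mathcal J_j}$, and
\[
b_k^*Q_j(\lambda_k)=0\ \ (k\in\mathcal J_j),\qquad
\det Q_j(\lambda)=\prod_{k\in\mathcal J_j}(\lambda-\lambda_k),\qquad
\|Q_j(\lambda)\|\le(1+|\lambda-\lambda_j|)^{n-1}.
\]
The entire function
\[F_j(\lambda)=\frac{F(\lambda)}{(\lambda-\lambda_j)\det Q_j(\lambda)}\]
vanishes at the $\lambda_k$ with $k\notin\mathcal J_j\cup\{j\}$, and it has no zero in the disc $|\lambda-\lambda_j|<\eta$. Lemma \ref{spec}(a) and the maximum principle give $|F_j(\lambda)|\le Ce^{nT|\mathrm{Im}\,\lambda|}$ and $|F_j(\lambda_j-i)|\ge\kappa$. So the functions $F_j(\lambda_j+\cdot)$ form a normal family, no limit of which vanishes identically. Hurwitz's theorem yields, uniformly in $j$ and $K$,
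\begin{equation}\label{Fj}
\kappa\le|F_j(\lambda_j)|=\frac{|F'(\lambda_j)|}{|\det Q_j(\lambda_j)|}\le C.
\end{equation}

\emph{Step 2: small denominators.} Put $v_j=Q_j(\lambda_j)^*b_j$. By Lemma \ref{spec}(b), $c_j$ has distance at least $\kappa$ from the span of $(c_k)_{k\in\mathcal J_j}$. Hence, conditionally on $K$ and $(b_k)_{k\in\mathcal J_j}$, the Gaussian vector $b_j$ has a density bounded by $C$. The set $\{b\in\C^m:|Q_j(\lambda_j)^*b|<\delta\}$ has volume $C\delta^{2m}|\det Q_j(\lambda_j)|^{-2}$. With \eqref{Fj} we obtain
\[\mathbb P\big(|v_j|<\delta\ \big|\ K\big)\le C\delta^{2m}|F'(\lambda_j)|^{-2}.\]
By Lemma \ref{spec}(c), the expected number of $j$ with $\lambda_j\in[\nu,\nu+1)$ and $|v_j|<\delta$ is at most $C\delta^{2m}$. For $\delta=(1+|\nu|)^{-\gamma}$ and $\gamma>1/(2m)$, this is summable over $\nu$. We let $\gamma$ run through a sequence decreasing to $1/(2m)$. Almost surely, then, no $v_j$ vanishes and
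\begin{equation}\label{vj}
\inf_j\,(1+|\lambda_j|)^\gamma|v_j|>0\qquad\text{for all }\gamma>\frac1{2m}.
\end{equation}

\emph{Step 3: the input.} Put $\tau=2(nT+n+1)$ and
\[h_j(\lambda)=\frac{F_j(\lambda)}{F_j(\lambda_j)}\left(\frac{\sin(\lambda-\lambda_j)}{\lambda-\lambda_j}\right)^{n+1}\frac{Q_j(\lambda)v_j}{|v_j|^2}.\]
Then $h_j$ is entire of exponential type at most $\tau/2$, and
\[b_k^*h_j(\lambda_k)=\delta_{jk},\qquad|h_j(\lambda)|\le C|v_j|^{-1}(1+|\lambda-\lambda_j|)^{-2}\quad(\lambda\in\R).\]
Given $x_1\in X_\gamma$ with $\gamma>1/(2m)$, put $a_j=e^{-i\lambda_j\tau/2}\langle x_1,y_j\rangle$. By \eqref{vj}, $\sum|a_j|^2|v_j|^{-2}<\infty$. By Lemma \ref{spec}(b), $\sum_j(1+|\lambda-\lambda_j|)^{-2}$ is bounded on $\R$. The Cauchy--Schwarz inequality now shows that $h=\sum a_jh_j$ converges in $L^2(\R;\C^m)$. By the Paley--Wiener theorem the series also converges pointwise, and $h(\lambda)=\int_0^\tau e^{i\lambda(\tau/2-t)}u(t)\,dt$ for some $u\in L^2((0,\tau);\C^m)$. Since $b_j^*h(\lambda_j)=a_j$, equation \eqref{moment} gives $x(\tau)=x_1$.
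\end{proof}

\begin{proof}[Proof of Theorem \ref{loss}(b)]
\emph{Step 1: the density.} If we append $I_p$ to the list in (F1), the product map becomes onto $U(p)$, and by Sard's theorem it has a regular point. Let $E_1,\dots,E_d$ be this longer list written twice, and put
\[\Gamma(\theta)=e^{-i\theta_dE_d}\cdots e^{-i\theta_1E_1},\qquad\Theta(\theta_0,\theta)=e^{-i\theta_0}\diag(\Gamma(\theta),I_q).\]
Every element of $U(p)$ has a preimage at which $\Gamma$ is a submersion: take the regular point in the first half of the variables and solve for the second half. Note that $d\ge2p^2$.

Fix smooth functions $g_1,\dots,g_d$ of integral one, supported in disjoint closed subintervals of $(\frac14,\frac34)$ that are ordered from left to right. Choose a small $t\in\R^d$ as in Lemma \ref{baire}, with $\sum|t_j|<1$, and let $G=\sum t_jg_jE_j$. This function has a smooth unitary diagonalization, since the eigenvectors can be turned between the intervals, where $G=0$. By \eqref{theta}, solutions of $\fA y=i\omega y$ satisfy $y_\rout=\Theta(\omega,\omega t)y_\rin$.

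\emph{Step 2: the critical phases.} Let $K$ be unitary and $B\in\C^{n\times m}$ with $1\le m<p$. Call $(\theta_0,\theta)$ \emph{critical} if there is a unit vector $c$ with
\begin{equation}\label{crit}
B^*c=0,\qquad K^*c=\Theta(\theta_0,\theta)c.
\end{equation}
We claim that the critical points contain a submanifold of codimension $2m+1$. The space
\[\mathcal E(\theta_0)=\{c:B^*c=0,\ (K^*c)_-=e^{-i\theta_0}c_-\}\]
has dimension at least $p-m$, and its elements satisfy $|(K^*c)_+|=|c_+|$. Choose an open interval $J\subset(0,2\pi)$ on which this dimension is constant and $e^{-i\theta_0}$ is not an eigenvalue of $K^*$. Then $c\mapsto c_+$ is injective on $\mathcal E(\theta_0)$, and $c_+\mapsto e^{i\theta_0}(K^*c)_+$ is an isometry. After shrinking $J$, we choose a smooth family of $(p-m)$-dimensional subspaces $\mathcal E_+(\theta_0)$ of the domains of these isometries. We extend the isometries from $\mathcal E_+(\theta_0)$ to a smooth family $W(\theta_0)\in U(p)$. The point $(\theta_0,\theta)$ is critical whenever $W(\theta_0)^*\Gamma(\theta)$ fixes a nonzero vector of $\mathcal E_+(\theta_0)$.

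The matrices with simple eigenvalue $1$ form a hypersurface of $U(p)$. On it, the map to the eigenline is a submersion onto $\C P^{p-1}$, because it is equivariant under conjugation. The lines in $\mathcal E_+(\theta_0)$ form a submanifold of real codimension $2m$. Hence the pairs $(\theta_0,U)$ for which $W(\theta_0)^*U$ has the simple eigenvalue $1$ with eigenline in $\mathcal E_+(\theta_0)$ form a nonempty submanifold of $J\times U(p)$ of codimension $2m+1$. We pull it back near a point where $\Gamma$ is a submersion. This gives a submanifold $\mathcal M\subset J\times\R^d$ of dimension $d-2m$ consisting of critical points.

\emph{Step 3: approximation.} Along any line with direction $(1,t)$ we have $i\Theta^*\Theta'\ge(1-\sum|t_j|)I>0$, because $\|E_j\|=1$. By \eqref{rellich}, $K\Theta$ cannot have the eigenvalue $1$ on a whole segment of such a line. So $\mathcal M$ contains no such segment, and $(1,t)$ fails to be tangent to $\mathcal M$ at some point. There the map $(\theta_0,\theta)\mapsto\theta-\theta_0t$ is an immersion of $\mathcal M$. Its image $\mathcal N\subset\T^d$ therefore satisfies the hypothesis of Lemma \ref{baire} with $k=2m$.

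Let $0\le\gamma<\gamma'<1/(2m)$. For infinitely many $N$ there is $(\theta_0,\theta)\in\mathcal M$ such that $2\pi Nt$ is within $N^{-\gamma'}$ of $\theta-\theta_0t$ in $\T^d$. With $\omega=2\pi N+\theta_0$ this gives $\|\Theta(\omega,\omega t)-\Theta(\theta_0,\theta)\|\le C\omega^{-\gamma'}$. Take $c$ from \eqref{crit}, and let $\fA y=i\omega y$, $y_\rin=c$. Then
\[|y_\rin|=1,\qquad B^*y_\rin=0,\qquad|K^*y_\rin-y_\rout|\le C\omega^{-\gamma'}.\]
By Lemma \ref{test}, $X_\gamma\subset\mathcal R_\tau$ is impossible for every $\tau$.
\end{proof}

\section{Example of a port-Hamiltonian system that needs full boundary control}

Two polarizations travelling in one direction through a twisted anisotropic medium can be described by
\begin{equation}\label{fibre}
\frac{\partial x}{\partial t}=-\frac{\partial}{\partial\zeta}(\cH x),\qquad
\cH(\zeta)^{-1}=I+g(\zeta)\begin{bmatrix}\cos\vartheta(\zeta)&\sin\vartheta(\zeta)\\\sin\vartheta(\zeta)&-\cos\vartheta(\zeta)\end{bmatrix}.
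\end{equation}
Here $g$ and $\vartheta$ are real and smooth, and $|g|<1$. The speeds are $1/(1\pm g)$, and $\vartheta/2$ is the angle of the principal axes. We have $n=p=2$, and the standing assumptions hold.

For $g=0$ the series connection
\[x_1(0,t)=x_2(1,t)+u(t),\qquad x_2(0,t)=x_1(1,t)\]
turns \eqref{fibre} into one transport equation on a loop of length $2$. It is exactly controllable with a scalar input.

For $p=2$ the construction in Lemma \ref{universal} can start from three slots carrying $Z$, $Z_{\pi/2}$, $Z$, with $V$ a real rotation. Every refinement preserves this form of $V$, so the resulting density is of the type \eqref{fibre}. Thus there are smooth real functions $\vartheta$ and $g$, with $g$ arbitrarily small, such that
\[(\cH x)(0,t)=K(\cH x)(1,t)+b\,u(t)\]
does not give an exactly controllable system for any $K\in\C^{2\times2}$ and $b\in\C^2$. By Theorem \ref{loss}(a), for almost all unitary $K$ and almost all $b$ the same system still reaches every state in $X_\gamma$ with $\gamma>1/2$.

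\section{Conclusions}

Within the class of \cite{JK}, and with a free choice of boundary conditions, the number of inputs that guarantees exact controllability is $p$. For lossless systems, define the loss as the infimum of all $\gamma\ge0$ such that $X_\gamma\subset\mathcal R_\tau$ for some $\tau$. For every fixed $P_1$, Proposition \ref{upper} and Theorem \ref{loss} give
\[
\sup_{P_0,\,\cH}\ \inf_{K\in U(n),\ B\in\C^{n\times m}}\ \text{loss}=
\begin{cases}1/(2m),&1\le m<p,\\0,&m\ge p.\end{cases}
\]

The lower bound $1/(2m)$ has been proved for lossless boundary conditions only. We do not know whether some density forces it for all well-posed boundary conditions. Moreover, both of our densities have characteristic speeds that coincide on intervals. It would be interesting to find the least number of inputs for an individual density in terms of these coincidences.

\end{document}
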